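# Pairs Are Harder than Points: Improper Learning from Label Proportions with Bags of Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from label proportions, examples arrive in bags, and only the number of positive examples in each bag is revealed. How much harder than supervised learning is this when every bag has just two examples? The best known polynomial-time algorithm satisfies 2/5 of the bags, even when the target is a disjunction. The known hardness results all restrict the form of the hypothesis.

We determine, under standard assumptions, which of three basic classes can be learned from pairs in time poly(d, 1/ε) by an unrestricted learner. Disjunctions can. Decision lists can be learned in time $d^{O(\log(1/\epsilon)+\log\log d)}$, and the dependence on ε is optimal if learning $k$-juntas takes time $n^{\Omega(k)}$. Halfspaces cannot be learned in polynomial time under Learning with Errors (LWE), and under exponential LWE the exponent of $d$ must grow almost linearly in $1/\epsilon$. All of the lower bounds follow from one reduction, which turns each labeled example into an odd cycle of bags.

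## 1 Introduction

Labels are often reported only in aggregate. A data owner may release counts to protect privacy, or an instrument may be unable to measure individual items. One would hope that mild aggregation is harmless, so that a class that is easy to learn from labeled points remains easy when labels are pooled two at a time.

For learners that must output a simple hypothesis, this hope is known to be false [Sak21, Sak22, GS23]. But such lower bounds can be misleading. It is NP-hard to learn 3-term DNF formulas properly, and yet they are easy to learn with a larger hypothesis class [PV88]. In this work we ask whether the hardness of learning from pairs survives when the learner may output any circuit.

### 1.1 Background: learning from points and learning from pairs

**The model.** Fix a target $h:\mathcal X\to\{\pm1\}$. A *bag* is a pair $\{x,x'\}$, and its *label* is $h(x)+h(x')$. We allow $x=x'$, which covers bags of size one. A bag with label $0$ is *mixed*. Any other bag is *pure*, and reveals the labels of its points. A hypothesis $g$ *satisfies* the bag if $g(x)+g(x')=h(x)+h(x')$.

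**Definition 1.1.** An algorithm *learns a class $\mathcal C$ from pairs to error $\epsilon$* if the following holds for every $h\in\mathcal C$ and every distribution over bags. Given independent labeled bags, with probability at least $2/3$ it outputs a circuit that satisfies a fresh bag with probability at least $1-\epsilon$.

Error is measured on bags because the labels of points need not be identifiable. For example, $h$ and $-h$ satisfy the same mixed bags.

**What is known.** For halfspaces, semidefinite programming finds a halfspace satisfying $2/5$ of the bags [Sak21]. It is NP-hard to beat $4/9$ with any function of a constant number of halfspaces [Sak22]. For disjunctions, it is NP-hard to satisfy any constant fraction with a CNF of constantly many clauses, or to beat $1/2$ with a DNF of constant width [GS23].

**Why pairs?** With bags of size three, hardness for unrestricted learners is immediate. Given an instance of positive 1-in-3 SAT, turn each clause $(a,b,c)$ into a bag of unit vectors $\{e_a,e_b,e_c\}$ with one positive member. A satisfying assignment gives a consistent disjunction, and any hypothesis satisfying all bags gives a satisfying assignment. With pairs, the same encoding only produces instances of graph 2-coloring. Thus pairs are the one bag size for which the following question was open.

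**Question 1.2.** Can halfspaces, decision lists, or even disjunctions on $\{0,1\}^d$ be learned from pairs in time $\mathrm{poly}(d,1/\epsilon)$?

All three classes are learnable in polynomial time from labeled points.

### 1.2 Main result: a cryptographic separation for halfspaces

For halfspaces the answer is no.

**Theorem 1.3 (Informal version of Theorem 5.1).** Under LWE, halfspaces cannot be learned from pairs in time $\mathrm{poly}(d,1/\epsilon)$, even if the weights are polynomially bounded integers and every bag is mixed. If LWE is exponentially hard, then the time needed is
$$d^{\,\Omega\left(\frac{1}{\epsilon\log(\log(d)/\epsilon)}\right)}.$$
Unconditionally, statistical query algorithms have complexity $d^{\Omega(1/\epsilon)}$.

The displayed bound is superpolynomial as soon as $\epsilon=o(1/\log\log d)$.

### 1.3 Improper algorithms for decision lists and disjunctions

For the two smaller classes, an unrestricted learner can go far past the NP-hardness thresholds.

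**Theorem 1.4 (Informal version of Theorems 5.2 and 6.1).** Decision lists can be learned from pairs in time $d^{O(\log(1/\epsilon)+\log\log d)}$. Conversely, learning $k$-juntas on $n$ variables to constant error reduces to this problem with $d=O(2^kn)$ and $\epsilon=\Theta(2^{-k})$.

So if juntas require time $n^{\Omega(k)}$, then the complexity is $d^{\Theta(\log(1/\epsilon))}$ for $d^{-1/4}\le\epsilon\le1/\log d$. The algorithm also handles decision trees in quasi-polynomial time and DNF formulas in subexponential time.

**Theorem 1.5 (Informal version of Theorem 7.1).** Disjunctions can be learned from pairs in time $\mathrm{poly}(d,1/\epsilon)$, using $O(d^2/\epsilon)$ bags.

### 1.4 Discussion: what makes pairs hard?

Pooling two labels separates three nested classes that are all easy in supervised learning.

| Class | Algorithm | Statistical query lower bound | Computational hardness |
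|---|---|---|---|
| Disjunctions | $\mathrm{poly}(d,1/\epsilon)$ | – | – |
| Decision lists | $d^{O(\log(1/\epsilon)+\log\log d)}$ | $d^{\Omega(\log(1/\epsilon))}$ | juntas; local pseudorandom generators |
| Halfspaces | – | $d^{\Omega(1/\epsilon)}$ | LWE |

The source of hardness is the ability to *count*. A class is hard if it contains the thresholds of a hidden integer quantity, and the cost in accuracy is the number of thresholds. Halfspaces count $k$ hidden bits using about $k$ thresholds. Decision lists read the same bits as a binary number, which takes $2^k$ thresholds.

**Outline of the paper.** Section 2 explains the ideas and their limitations. Section 3 discusses related work, and Section 4 states the assumptions. Section 5 proves the lower bounds. Sections 6 and 7 give the algorithms.

## 2 Technical overview

### 2.1 Proof techniques I: an odd cycle through every example

Suppose that $f$ is hard to learn, but depends only on which of $L$ intervals contains $\langle w,x\rangle$. We make $L$ copies of $x$ in disjoint blocks of coordinates, and arrange them in a cycle of odd length. A single halfspace compares each copy with a different threshold, with alternating signs. It then colors the cycle properly, except at the edge that corresponds to the interval containing $\langle w,x\rangle$.

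The reduction does not know this edge. However, the label $f(x)$ rules out about half of the edges, and these can safely be given to the learner as mixed bags. On a fresh $x$, the learner's hypothesis must also fail on some edge, because the cycle is odd. If the hypothesis is accurate, then this is rarely an edge that $f(x)$ rules out. So its position predicts $f(x)$.

### 2.2 Proof techniques II: stretching a separator

Suppose that we know sets $A$ and $B$ with opposite labels, along with some edges joining points of equal label. A decision list separating $A$ from $B$ may cut many edges. We would prefer a *ramp*: a function that climbs from $0$ on $A$ to $L$ on $B$, and changes by at most one across every edge. A random threshold of a ramp cuts at most a $1/L$ fraction of the edges in expectation.

We show how to double the height of a ramp. We greedily split the edges into pieces, each of which has a ramp from $A$ or a ramp from $B$. The pieces that the algorithm finds need not respect the target at all. All that matters is that the target always offers *some* valid next piece, so the greedy process never gets stuck. Each doubling costs a polynomial factor, so height $L$ costs $d^{O(\log L)}$.

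When all bags are mixed, there are no labeled sets to start from. We then start from a small seed and grow a region around it, which requires $L$ to be roughly $\log(d)/\epsilon$.

### 2.3 Technical limitations and future directions

**Constant error.** Theorem 5.2 rules out a running time of $F(\epsilon)\cdot d^{O(1)}$ for decision lists and halfspaces, for every function $F$. We do not rule out a polynomial running time for each fixed $\epsilon$, and we give no new algorithm for general halfspaces. Is time $d^{\mathrm{poly}(1/\epsilon)}$ achievable?

**Region growing.** The $\log\log d$ term in Theorem 1.4 comes from region growing. Removing it would make the exponent tight for constant $\epsilon$ as well.

## 3 Related work

**Learning from label proportions.** The closest works are those of Saket [Sak21, Sak22] and Guruswami and Saket [GS23], described above. To our knowledge, no earlier algorithm achieved accuracy $1-\epsilon$ efficiently on arbitrary pairs for any of our three classes, and no representation-independent lower bound was known. Better guarantees are available when bags are formed at random [BCDGM23, BSR23]. Fish and Reyzin [FR17] prove hardness in a different model, in which the whole sample is one bag.

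**Hardness of improper learning.** Klivans and Sherstov [KS09] used the fact that lattice-based decryption is a step function of a linear form to prove hardness for intersections of many halfspaces; see also [Tie24]. Daniely and Vardi [DV21] developed reductions from local pseudorandom generators using one-hot encodings. We borrow both ideas. Our contribution is the reduction from such functions to a *single* halfspace with noiseless bag labels.

**Algorithmic tools.** Our recursion combines Rivest's greedy algorithm for decision lists [Riv87] with a midpoint argument in the spirit of Savitch [Sav70]. The rounding uses region growing [GVY96] and the two-sided thresholds of Trevisan [Tre12]. Our algorithm for disjunctions composes self-contained partial assignments, as in the 2-SAT algorithm of Even, Itai and Shamir [EIS76].

## 4 Preliminaries

We write $\log$ for the base-two logarithm. A running time bound $T$ also bounds the number of samples and the size of the output circuit, and we always take $T\ge d$.

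### 4.1 Concept classes

Fix known, efficiently computable *features* $\phi_1,\dots,\phi_N:\mathcal X\to\{0,1\}$, one of which is the constant $1$. A *disjunction* is $+1$ exactly when some feature in a fixed set equals $1$. A *decision list* is a sequence of rules $(\phi,b)$ with $b\in\{\pm1\}$, ending with the constant feature. It outputs the bit of the first rule with $\phi(x)=1$.

On $\{0,1\}^d$, the default features are the literals and the constant, and every decision list is a halfspace. We call a decision list *positive* if it uses no negated variables.

### 4.2 Hardness assumptions

An *LWE sample* with secret $s\in\mathbb Z_q^m$ is $(a,\langle a,s\rangle+e)$, where $a\in\mathbb Z_q^m$ is uniform and $e$ is an independent error.

**Assumption 4.1 (LWE [Reg09]).** There are a constant $\kappa\ge1$, moduli $4\le q\le m^\kappa$, and error distributions supported on integers of magnitude less than $q/8$, with the following property. For uniform $s$ and all large $m$, no circuit of size $\mathrm{poly}(m)$ distinguishes LWE samples from uniform samples with advantage $1/3$. The *exponential* version asserts this for circuits of size $2^{\beta m}$, for some constant $\beta>0$.

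For example, one can take a prime $q\approx m^2$ and rounded Gaussian errors of width $q/m$. These reach magnitude $q/8$ with probability $e^{-\Omega(m^2)}$, so truncating them is immaterial.

**Assumption 4.2 (Local pseudorandom generators; see [DV21]).** For every constant $t>1$, there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{\pm1\}$ with the following property. Let $s\in\{0,1\}^n$ be uniform, and draw $n^t$ independent uniform $k$-tuples $I$ of distinct indices. No polynomial-time algorithm distinguishes the pairs $(I,P(s_I))$ from pairs with independent uniform labels with advantage greater than $1/3$.

### 4.3 Statistical queries

A *statistical query (SQ)* algorithm [Kea98] does not see samples. It submits a $[-1,1]$-valued function of a labeled bag, and receives its expectation up to an additive tolerance $\tau$.

## 5 Reducing supervised learning to learning from pairs

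This section proves the following two lower bounds.

**Theorem 5.1.** Suppose that an algorithm learns halfspaces on $\{0,1\}^d$ from pairs to error $\epsilon$ in time $T(d,\epsilon)$. It need only succeed when all bags are mixed and the weights are integers of magnitude $\mathrm{poly}(d)$.

1. Under Assumption 4.1, $T(d,d^{-c})$ is not polynomially bounded, for any constant $c>0$.
2. Under the exponential version, there is $c>0$ such that for all large $d$ and all $d^{-c}\le\epsilon\le1/20$,
$$T(d,\epsilon)\ge d^{\,c/(\epsilon\log(\log(d)/\epsilon))}.$$
3. For large $d$ and $d^{-1/4}\le\epsilon\le1/20$, an SQ algorithm for this task with $Q$ queries of tolerance $\tau$ has $Q/\tau^2\ge d^{\Omega(1/\epsilon)}$.

**Theorem 5.2.** Suppose that an algorithm learns decision lists on $\{0,1\}^d$ from pairs to error $\epsilon$ in time $T(d,\epsilon)$.

1. Let $L=2^k+1$. Then $k$-juntas on $\{0,1\}^n$ are learnable to error $\eta$, under any distribution, in time polynomial in $T(L(2n+1),\eta/L)$.
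2. Under Assumption 4.2, for every constant $C$ there is a constant $\epsilon>0$ for which $T(d,\epsilon)$ is not $O(d^C)$.
3. For large $d$ and $d^{-1/4}\le\epsilon\le1/20$, an SQ algorithm for this task has $Q/\tau^2\ge d^{\Omega(\log(1/\epsilon))}$.

The proofs have two ingredients. First, any function with a short *chain* can be learned using a learner for pairs (Lemma 5.4). Second, several hard functions have short chains (Lemmas 5.5–5.7).

### 5.1 The odd cycle construction

**Definition 5.3.** Let $X\subseteq\{0,1\}^n$, and let $L\ge3$ be odd. A *chain of length $L$* for $f:X\to\{\pm1\}$ is a sequence of functions $h_0\equiv+1,\ h_1,\dots,h_{L-1},\ h_L\equiv-1$ on $X$ such that, for all $x\in X$ and $i\in[L]$,
$$h_{i-1}(x)\ne h_i(x)\implies f(x)=(-1)^i.\tag{1}$$

**Lemma 5.4.** Suppose that $f$ has a chain of length $L$ consisting of halfspaces. Then learning $f$ from labeled points to error $L\epsilon$ reduces to learning halfspaces on $\{0,1\}^{L(n+1)}$ from mixed bags to error $\epsilon$. The same holds with positive decision lists in place of halfspaces. The reduction runs in polynomial time, and uses one labeled point per bag, or one statistical query per statistical query.

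*Proof.* Split the coordinates into blocks $0,\dots,L-1$, each of size $n+1$. Let $z_i(x)$ be the vector that equals $(x,1)$ in block $i$ and is zero elsewhere. Set $z_L(x):=z_0(x)$.

We first construct a target $H$ with
$$H(z_i(x))=(-1)^ih_i(x)\qquad(0\le i\le L).\tag{2}$$
Since $L$ is odd, the requirements for $i=0$ and $i=L$ coincide.

- For halfspaces, represent $(-1)^ih_i$ by an affine form that does not vanish on $X$, and place its coefficients in block $i$.
- For positive decision lists, write the list for $(-1)^ih_i$ in the variables of block $i$, using the last coordinate of the block as its constant feature. Concatenate these lists and append any default rule. On input $z_i(x)$, no rule from another block fires.

Given a labeled point $(x,y)$ with $y=f(x)$, choose $i$ uniformly from $\{i\in[L]:(-1)^i\ne y\}$. Output the bag $\{z_{i-1}(x),z_i(x)\}$ with label $0$. By (1), we have $h_{i-1}(x)=h_i(x)$. So by (2), this bag is indeed mixed. A statistical query about bags becomes one about $(x,y)$ by averaging over $i$.

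Let $g$ be a hypothesis with bag error at most $\epsilon$. Since the cycle is odd, for every $x$ there is a least index $i(x)\in[L]$ with
$$g(z_{i(x)-1}(x))=g(z_{i(x)}(x)).$$
Define $\hat f(x):=(-1)^{i(x)}$. If $\hat f(x)\ne f(x)$, then the sampler above chooses $i(x)$ with probability at least $1/L$, and $g$ does not satisfy the resulting bag. Hence $\Pr[\hat f\ne f]\le L\epsilon$. ∎

### 5.2 Functions with short chains

**Lemma 5.5.** Let $L\ge3$ be odd, and let $f=F\circ u$ with $u:X\to\{0,\dots,U\}$. Suppose that the sequence $F(0),\dots,F(U)$ has at most $L-1$ maximal constant runs. Then $f$ has a chain of length $L$ in which $h_i(x)=+1$ exactly when $u(x)>\theta_i$, for some integers $\theta_i\in[-1,U]$.

*Proof.* List the runs in order. Insert an empty run at the start if $F(0)=+1$, and append empty runs until there are $L$. This gives $-1=\theta_0\le\dots\le\theta_L=U$ with $F=(-1)^i$ on $(\theta_{i-1},\theta_i]$. If $h_{i-1}(x)\ne h_i(x)$, then $u(x)$ lies in this interval. ∎

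In particular, a parity of $k$ variables has a chain of halfspaces of length at most $k+3$. Simply take $u$ to be the sum of those variables.

**Lemma 5.6.** Let $\sigma_1,\dots,\sigma_k:X\to\{0,1\}$. Suppose that, on $X$, each $\sigma_j$ and each $1-\sigma_j$ is an OR of unnegated variables. Then every function of $\sigma_1,\dots,\sigma_k$ has a chain of positive decision lists of length $2^k+1$.

*Proof.* Apply Lemma 5.5 with $u=\sum_j2^{k-j}\sigma_j$. For $\theta=-1$, the comparison $u>\theta$ is constant. For $\theta\ge0$, scan $j=1,\dots,k$, and stop at the first $j$ where $\sigma_j$ differs from the $j$th most significant bit of $\theta$. Output $+1$ if that bit of $\theta$ is $0$, and $-1$ otherwise. If there is no such $j$, output $-1$. Each test is an OR of variables with a fixed output, so this is a positive decision list. ∎

For $s\in\mathbb Z_q^m$, let $\mathrm{Dec}_s(a,b):=+1$ if $b-\langle a,s\rangle$ is at distance less than $q/4$ from $0$ modulo $q$, and $-1$ otherwise.

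**Lemma 5.7.** Let $m+1=kr$. There is an encoding of $\mathbb Z_q^{m+1}$ into $\{0,1\}^{kq^r}$, independent of $s$, under which $\mathrm{Dec}_s$ has a chain of length $2k+3$. The chain consists of halfspaces with integer weights of magnitude $O(kq)$.

*Proof.* Split $(a,b)$ into $k$ blocks of length $r$, and encode each block by a one-hot vector in $\{0,1\}^{q^r}$. Split $(-s,1)$ into the corresponding blocks $s^1,\dots,s^k$. Give the coordinate for value $v$ in block $j$ the weight $\langle v,s^j\rangle\bmod q\in\{0,\dots,q-1\}$.

The resulting integer linear form $u$ lies in $[0,kq)$ and is congruent to $b-\langle a,s\rangle$. As a function of $u$, decryption changes sign twice per period, so it has at most $2k+1$ runs. Now apply Lemma 5.5. ∎

### 5.3 Proofs of the lower bounds

We use two standard observations.

**From learning to distinguishing.** Suppose that a learner achieves error $1/4$ with probability $2/3$. Run it with its time bound enforced, and accept if it outputs a hypothesis that errs on at most $3/8$ of 200 fresh examples. By Hoeffding's inequality, this test accepts correctly labeled data with probability at least $0.66$. It accepts data with independent uniform labels with probability at most $0.01$.

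**Parities and statistical queries** [BFJ+94]. An SQ algorithm that learns parities of $k$ out of $n$ uniform bits to error $1/4$, with probability $2/3$, satisfies
$$Q/\tau^2+4\ge\tfrac23\tbinom nk.\tag{3}$$
To see this, answer each query as though the label were an independent coin. By Bessel's inequality, each answer is valid for all but $1/\tau^2$ parities. Likewise, the final hypothesis has correlation at least $1/2$ with at most four parities.

**Proof of Theorem 5.1.** Given a sample $(a,b)$, draw a uniform bit $\mu$. Encode $(a,b+\mu\lfloor q/2\rfloor)$ as in Lemma 5.7, and label it $(-1)^\mu$. For an LWE sample this label is the value of $\mathrm{Dec}_s$, since $|e|<q/8$ and $q\ge4$. For a uniform sample it is independent of the point.

Apply Lemma 5.4 with $L=2k+3\le5k$, padding with zero coordinates as needed. We obtain a distinguisher of size $\mathrm{poly}(T(d,\epsilon))$ whenever
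$$m+1=kr,\qquad d\ge(2k+3)(kq^r+1),\qquad\epsilon\le\frac1{20k}.\tag{4}$$

For part 1, take $r=1$ and $k=m+1$. Then (4) holds with $\epsilon=d^{-c}$ when $d$ is a large enough polynomial in $m$.

For part 2, suppose that $\epsilon\ge d^{-1/(5\kappa)}$, and set
$$k:=\Big\lfloor\frac1{20\epsilon}\Big\rfloor,\qquad r:=\Big\lfloor\frac{\log d}{2\kappa\log(k\log d)}\Big\rfloor,\qquad m:=kr-1.$$
For large $d$ we have $r\ge1$, and $m$ tends to infinity with $d$. Since $m\le k\log d$, we have $q^r\le(k\log d)^{\kappa r}\le\sqrt d$. Also $k\le d^{1/5}$. So (4) holds, and the assumption gives $T(d,\epsilon)\ge2^{\Omega(m)}$. The claim follows because
$$m=\Omega\Big(\frac{\log d}{\epsilon\log(\log(d)/\epsilon)}\Big).$$

For part 3, take parities of $k=\lfloor1/(16\epsilon)\rfloor$ variables. They have chains of length $L\le4k\le1/(4\epsilon)$. With $n=\lfloor d^{3/4}\rfloor$, we have $L(n+1)\le d$. Lemma 5.4 and (3) give the claim, since $\binom nk\ge(n/k)^k\ge d^{k/2}$. ∎

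**Proof of Theorem 5.2.** For part 1, encode $x$ by $(x,\mathbf1-x)$. Apply Lemma 5.6 to the $k$ relevant variables, and then apply Lemma 5.4.

For part 2, take $k$ and $P$ from Assumption 4.2 with $t=\lceil C\rceil+2$. Encode $I=(i_1,\dots,i_k)$ by $k$ one-hot vectors of length $n$. The functions $\sigma_j=s_{i_j}$ satisfy the hypothesis of Lemma 5.6. So $P(s_I)$ can be learned to error $1/4$ using $d=(2^k+1)(kn+1)=O(n)$ and $\epsilon=1/(4(2^k+1))$. If $T(d,\epsilon)=O(d^C)$, then the resulting distinguisher runs in polynomial time and uses fewer than $n^t$ samples for large $n$. This contradicts the assumption.

For part 3, apply the reduction of part 1 to parities, with $k=\lfloor\log(1/(8\epsilon))\rfloor$ and $n=\lfloor d^{3/4}\rfloor$. Then $L\epsilon\le1/4$ and $L(2n+1)\le d$, so (3) gives the claim. ∎

## 6 Learning decision lists from pairs

This section proves the following theorem.

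**Theorem 6.1.** For $N\ge2$ and $\epsilon\le1/2$, decision lists over $N$ features can be learned from pairs to error $\epsilon$ in time $N^{O(\log(\log(N)/\epsilon))}$.

A decision tree with $s$ leaves is a decision list over conjunctions of at most $\log s$ literals [Blu92]. An $s$-term DNF is a decision list over conjunctions of $O(\sqrt{d\log d\log s})$ literals [Bsh96]. So for $s,1/\epsilon\le\mathrm{poly}(d)$, these classes are learnable from pairs in time $d^{O(\log^2d)}$ and $2^{\tilde O(\sqrt d)}$, respectively.

The proof has three steps. We construct ramps with short descriptions (Lemma 6.4), round them to a hypothesis that satisfies most of the sample (Lemma 6.5), and apply a union bound.

### 6.1 Constructing ramps

Fix a target decision list $h$ and a sample of $m$ labeled bags. To turn mixed bags into equality constraints, define
$$\tilde{\mathcal X}:=\mathcal X\times\{\pm1\},\qquad\tilde h(x,b):=b\,h(x).$$
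Each mixed bag $\{x,x'\}$ in the sample contributes two *edges*, namely $\{(x,b),(x',-b)\}$ for $b=\pm1$. Let $E$ be the set of all edges. Note that $\tilde h$ is constant on each edge.

We equip $\tilde{\mathcal X}$ with the $M:=2N$ features $\psi_{\phi,b}(x,b'):=\phi(x)\mathbb 1[b'=b]$.

**Lemma 6.2 (Peeling).** For every nonempty finite $Y\subseteq\mathcal X$, there is a feature $\phi$ such that $\{x\in Y:\phi(x)=1\}$ is nonempty and $h$ is constant on it. The same holds for $\tilde{\mathcal X}$ and $\tilde h$.

*Proof.* Take the first rule of $h$ that fires on some point of $Y$. For a subset of $\tilde{\mathcal X}$, take the first rule whose feature $\phi$ fires on the $x$-part of some point $(x,b)$, and use $\psi_{\phi,b}$. ∎

**Definition 6.3.** Let $A,B\subseteq\tilde{\mathcal X}$. A *$j$-ramp from $A$ to $B$* is a function $F:\tilde{\mathcal X}\to\{0,\dots,2^j\}$ such that $F=0$ on $A$, $F=2^j$ on $B$, and $|F(z)-F(z')|\le1$ for every $\{z,z'\}\in E$. We call $A$ and $B$ *opposite* if, for some sign $b$, we have $\tilde h=b$ on $A$ and $\tilde h=-b$ on $B$.

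**Lemma 6.4.** There is a procedure $\mathtt{Ramp}_j(A,B)$, whose inputs are sets of signed sample points, with the following properties.

1. It either fails or returns a $j$-ramp from $A$ to $B$.
2. If $A$ and $B$ are opposite, then it does not fail.
3. It runs in time $M^{O(j+1)}\mathrm{poly}(m)$. Its output is described by $M^{O(j+1)}$ bits, independently of $m$.

*Proof.* We use induction on $j$.

**Base case.** Fail if $A\cap B\ne\emptyset$. Otherwise, repeatedly find a feature that fires on some remaining points of $A\cup B$, all in $A$ or all in $B$. Add a rule with output $0$ or $1$, respectively, and remove those points. Fail if points remain and there is no such feature. Finish with default output $0$.

The result is a $0$-ramp, because the edge condition holds for every $\{0,1\}$-valued function. If $A$ and $B$ are opposite, then Lemma 6.2 shows that the procedure never fails. Each feature is used at most once.

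**Recursive step.** The procedure $\mathtt{Ramp}_{j+1}(A,B)$ maintains two lists of functions.

1. Initialize $\mathcal F_A$ with $\mathtt{Ramp}_j(A,B)$ and $\mathcal F_B$ with $\mathtt{Ramp}_j(B,A)$. Fail if either call fails. Set $E':=E$.
2. While $E'$ is nonempty, do the following.
   - For each feature $\psi$, let $E_\psi$ be the set of edges in $E'$ with an endpoint on which $\psi$ fires. Let $C_\psi$ be the set of *all* endpoints of these edges.
   - Find $\psi$ with $E_\psi\ne\emptyset$ such that $\mathtt{Ramp}_j(A,C_\psi)$ or $\mathtt{Ramp}_j(B,C_\psi)$ succeeds. Fail if there is none.
   - Add the output of one successful call to $\mathcal F_A$ or $\mathcal F_B$, respectively. Remove $E_\psi$ from $E'$.
3. Let $F_A$ and $F_B$ be the pointwise maxima of the two lists. Return
$$F:=F_A+2^j-F_B.$$

**Analysis.** The function $F$ takes values in $\{0,\dots,2^{j+1}\}$. Every function in $\mathcal F_A$ vanishes on $A$, and the first one equals $2^j$ on $B$. The symmetric statement holds for $\mathcal F_B$. Hence $F=0$ on $A$ and $F=2^{j+1}$ on $B$.

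Taking maxima preserves the edge condition, so each of $F_A$ and $F_B$ changes by at most one across any edge. Moreover, every edge was removed as part of some $E_\psi$. So one of $F_A$ and $F_B$ equals $2^j$ at both of its endpoints. It follows that $F$ changes by at most one across the edge. This proves property 1.

Now suppose that $A$ and $B$ are opposite. Then step 1 succeeds by induction. In any iteration of step 2, apply Lemma 6.2 to the endpoints of $E'$. This gives a feature $\psi$ that fires on a nonempty set of endpoints, all with the same value of $\tilde h$. Since $\tilde h$ is constant on edges, it is constant on $C_\psi$. So $C_\psi$ is opposite to $A$ or to $B$, and one of the two calls succeeds. This holds regardless of the choices made in earlier iterations, which proves property 2.

Finally, each feature is selected at most once, so there are at most $M$ iterations. The procedure makes at most $2M^2+2$ recursive calls, and keeps at most $M+2$ of their outputs. Property 3 follows. ∎

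### 6.2 From ramps to a hypothesis

A *partial hypothesis* is a function $\mathcal X\to\{+1,-1,*\}$, where $*$ means that it abstains. The *composition* of a sequence of partial hypotheses outputs the first value other than $*$, or $+1$ if all of them abstain.

**Lemma 6.5.** Let $j\ge2$ and $K:=2^{j-1}-1$. In time $N^{O(j)}\mathrm{poly}(m)$, one can find a hypothesis that is described by $N^{O(j)}$ bits and satisfies all but a $(1+\ln m)/K$ fraction of the sample.

*Proof.* The algorithm constructs one partial hypothesis per round, and returns their composition. A mixed bag is *active* if all partial hypotheses so far abstain on both of its points. Bags are counted with multiplicity.

**Rounding a ramp.** Given a $j$-ramp $F$, define $G(x):=F(x,+1)-F(x,-1)$. For a mixed bag $\{x,x'\}$, the conditions on its two edges give
$$|G(x)+G(x')|\le|F(x,+1)-F(x',-1)|+|F(x',+1)-F(x,-1)|\le2.\tag{5}$$
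Let $g_t(x):=\mathrm{sign}\,G(x)$ if $|G(x)|\ge t$, and $*$ otherwise. Let $W(t)$ be the collection of active bags containing a point with $|G|\ge t$.

Consider the $K$ thresholds $t\in\{2,4,\dots,2^j-2\}$. Appending $g_t$ deactivates exactly the bags in $W(t)$. By (5), the two points of a bag in $W(t+2)$ have values of $G$ with opposite signs, both of magnitude at least $t$. So the final hypothesis satisfies every such bag. Only the bags in $W(t)\setminus W(t+2)$ can be lost in this round.

**The first round.** Let $A:=\{(x,-h(x))\}$ and $B:=\{(x,h(x))\}$, where $x$ ranges over the points of pure bags. These sets are known to the algorithm and are opposite. Compute $F=\mathtt{Ramp}_j(A,B)$.

On the points of pure bags, $G(x)=2^jh(x)$, so every $g_t$ satisfies all pure bags. The $K$ collections $W(t)\setminus W(t+2)$ are disjoint. We choose $t$ so that at most $m/K$ bags are lost.

**Later rounds.** Suppose that some bag is active. For each feature $\phi$, let $Y_\phi$ be the set of points of active bags on which $\phi$ fires. Find $\phi$ with $Y_\phi\ne\emptyset$ such that
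$$\mathtt{Ramp}_j\big(Y_\phi\times\{-1\},\ Y_\phi\times\{+1\}\big)$$
succeeds. By Lemmas 6.2 and 6.4, there is such a feature.

For this ramp, $G=2^j$ on $Y_\phi$, so $W(2^j)$ is nonempty. The $K$ ratios $|W(t+2)|/|W(t)|$ therefore have product $|W(2^j)|/|W(2)|\ge1/m$. We choose $t$ with
$$\frac{|W(t+2)|}{|W(t)|}\ge m^{-1/K}\ge1-\frac{\ln m}K.$$
Thus at most a $(\ln m)/K$ fraction of the bags deactivated in this round are lost. Each bag is deactivated once, so the later rounds lose at most $m(\ln m)/K$ bags in total.

After $\phi$ is used, it fires on no point of an active bag. So there are at most $N+1$ rounds, and the bounds on time and description length follow from Lemma 6.4. ∎

**Proof of Theorem 6.1.** Let $\lambda:=\log(N)/\epsilon$ and $j:=\lceil2\log\lambda\rceil+c$, for a large integer constant $c$. Let $S=N^{O(j)}$ be the bound on description length in Lemma 6.5. Draw $m:=\lceil8S/\epsilon^2\rceil$ bags and apply that lemma.

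We have $\ln m=O(j\log N)$ and $\lambda\le2^{(j-c)/2}$. So the error on the sample is at most
$$O\Big(\frac{j\log N}{2^j}\Big)=\epsilon\cdot O\Big(\frac{j\lambda}{2^j}\Big)=\epsilon\cdot O(2^{-c/2})\le\frac\epsilon2,$$
where the implied constants do not depend on $c$.

There are fewer than $2^{S+1}$ possible hypotheses. By Hoeffding's inequality and a union bound, the probability that some hypothesis has true error exceeding its sample error by $\epsilon/2$ is at most $2^{S+1}e^{-m\epsilon^2/2}\le1/3$. The running time is $N^{O(j)}$. ∎

## 7 Learning disjunctions from pairs

For disjunctions we can satisfy the entire sample in polynomial time.

**Theorem 7.1.** Given $m$ bags labeled by a disjunction over $N$ features, one can find in time $\mathrm{poly}(m,N)$ a hypothesis that satisfies all of them and is described by $O(N^2)$ bits. Consequently, disjunctions can be learned from pairs in time $\mathrm{poly}(N,1/\epsilon)$, using $O(N^2/\epsilon)$ bags.

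By choosing suitable features, and negating labels if needed, the theorem also covers $k$-DNF and $k$-CNF formulas for every constant $k$.

*Proof.* Identify each point $x$ with the set of features that fire on it. The target is then given by a set $R\subseteq[N]$, where $h(x)=+1$ exactly when $x\cap R\ne\emptyset$.

**Algorithm description.** Build a graph on $[N]$, with loops allowed. Join $u$ and $v$ if some mixed bag $\{x,x'\}$ in the sample has $u\in x$ and $v\in x'$. For any $x\subseteq[N]$, let $\Gamma(x)$ be the set of vertices adjacent to every element of $x$. By construction,
$$x'\subseteq\Gamma(x)\quad\text{for every mixed bag }\{x,x'\}\text{ in the sample}.\tag{6}$$

The *closure* of a set $O\subseteq[N]$ is obtained by applying the following rule until nothing changes: if a mixed bag $\{x,x'\}$ has $x'\subseteq O$, then add $\Gamma(x)$ to $O$. Call a closed set *safe* if no mixed bag has both of its points contained in it. Each safe set $O$ defines a partial hypothesis
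$$g_O(x):=\begin{cases}-1&\text{if }x\subseteq O,\\+1&\text{if }x\not\subseteq O\text{ and }\Gamma(x)\subseteq O,\\ *&\text{otherwise.}\end{cases}$$

To define $O_0$, take the union of all negative points $x$ in pure bags and the sets $\Gamma(x)$ for all positive points $x$ in pure bags, and form its closure. For $u\in[N]$, let $O_u$ be the closure of $\Gamma(\{u\})$. Output the composition of the $g_O$ over the safe sets among $O_0,O_1,\dots,O_N$, in this order.

**Analysis.** We make three observations about the sample.

First, *for safe $O$, the partial hypothesis $g_O$ either satisfies a mixed bag or abstains on both of its points.* If $x'\subseteq O$, then $\Gamma(x)\subseteq O$ by closure and $x\not\subseteq O$ by safety, so the bag is satisfied. If neither point is contained in $O$, then by (6) neither $\Gamma(x)$ nor $\Gamma(x')$ is contained in $O$. So $g_O$ abstains on both.

Second, *the closure of a set disjoint from $R$ is disjoint from $R$, and hence is safe.* No edge or loop of the graph lies within $R$, since a mixed bag has only one positive point. Thus $\Gamma(x)\cap R=\emptyset$ whenever $x\cap R\ne\emptyset$. Now suppose that $O\cap R=\emptyset$ and the rule is applied with $x'\subseteq O$. Then $x'$ is negative, so $x$ is positive, and the added set $\Gamma(x)$ avoids $R$. In particular, $O_0$ and all $O_u$ with $u\in R$ are safe and disjoint from $R$.

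Third, *on every mixed bag, some partial hypothesis in the sequence does not abstain.* If $x$ is the positive point of the bag, choose $u\in x\cap R$. Then $x'\subseteq\Gamma(\{u\})\subseteq O_u$.

By the first and third observations, the earliest partial hypothesis that does not abstain on a mixed bag satisfies it. Also, $g_{O_0}$ comes first and labels the points of pure bags correctly. Indeed, the negative points are contained in $O_0$. The positive points meet $R$, so they are not contained in $O_0$, and they have $\Gamma(x)\subseteq O_0$.

The hypothesis is determined by the graph and at most $N+1$ subsets of $[N]$, so it has an $O(N^2)$-bit description. A hypothesis with error above $\epsilon$ satisfies $m$ independent bags with probability at most $e^{-\epsilon m}$. A union bound now gives the sample complexity. ∎

## References

- [BCDGM23] R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, A. Muñoz Medina. Easy learning from label proportions. NeurIPS 2023.
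- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [Blu92] A. Blum. Rank-r decision trees are a subclass of r-decision lists. Information Processing Letters, 1992.
- [Bsh96] N. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. Information Processing Letters, 1996.
- [BSR23] A. Brahmbhatt, R. Saket, A. Raghuveer. PAC learning linear thresholds from label proportions. NeurIPS 2023.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
- [EIS76] S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. SIAM J. Computing, 1976.
- [FR17] B. Fish, L. Reyzin. On the complexity of learning from label proportions. IJCAI 2017.
- [GS23] V. Guruswami, R. Saket. Hardness of learning Boolean functions from label proportions. FSTTCS 2023.
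- [GVY96] N. Garg, V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Computing, 1996.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- [PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. J. ACM, 1988.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
- [Riv87] R. Rivest. Learning decision lists. Machine Learning, 1987.
- [Sak21] R. Saket. Learnability of linear thresholds from label proportions. NeurIPS 2021.
- [Sak22] R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. NeurIPS 2022.
- [Sav70] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.
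- [Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.
- [Tre12] L. Trevisan. Max cut and the smallest eigenvalue. SIAM J. Computing, 2012.
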